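# On Approximate Solutions of the Inverse Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We investigate what a small residual proves in the Inverse Eigenvalue Complementarity Problem. For every large $n$, a matrix of order $n$ with entries in $[-4,4]$ is constructed that has no complementary eigenvalue in $[-1,1]$, although every number of this interval is one up to a residual of $2^{-cn^2/\log^2 n}$, where $c>0$ is an absolute constant. The exponent is shown to be optimal up to the logarithmic factor. Two consequences are derived for the enumerative algorithm of Brás, Júdice and Sherali, for large $n$, at most $4^n$ prescribed values in $[-1,1]$, and a bound between $5$ and $2^n$ on the absolute values of the entries. With tolerances of at least $2^{-cn^2/\log^2 n}$, the algorithm reports a solution for every instance, solvable or not. With any tolerances, it cannot report that an instance is unsolvable before generating $2^{cn^4/\log^3 n}$ nodes.

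**Keywords** Eigenvalue Problems · Complementarity Problems · Pseudospectra · Global Optimization

**Mathematics Subject Classification (2020)** 65F18 · 90C26 · 90C33

## 1 Introduction

The Eigenvalue Complementarity Problem (ECP) replaces the eigenvalue equation of a real matrix by a complementarity condition between two non-negative vectors. It was introduced in [1] and appears in the stability analysis of systems with frictional contact [2]. A matrix can have exponentially many complementary eigenvalues [3]. The maximum number in order four has recently been shown to be 23 [4].

The Inverse Eigenvalue Complementarity Problem (IECP) asks for a matrix of order $n$ having $p$ given numbers among its complementary eigenvalues. Gajardo and Seeger [5] proved that it is solvable when $p\le n(n+1)/2$, and local methods are studied in [6,7]. Brás, Júdice and Sherali [8] proposed two nonlinear programs whose feasible points of value zero solve the IECP. They also designed a globally convergent enumerative algorithm based on the Reformulation-Linearization Technique (RLT) [9]. This algorithm bounds the entries of the matrix by a number $\theta$, partitions the range of the eigenvectors, and stops when a residual falls below a tolerance.

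In the last experiment of [8], with $n=4$ and $p=23$, the algorithm stopped at a matrix whose complementary eigenvalues were not the prescribed ones. The authors attributed this to the tolerance, and observed that it may happen when $p$ is much larger than $n$. This raises the question of how small the tolerance has to be.

The classical theory of pseudospectra [10] gives a first answer. A Jordan-type block with diagonal $-2$ and superdiagonal $\theta$ has, for every number in $[-1,1]$, a positive approximate eigenvector with residual at most $3(3/\theta)^{n-1}$. Thus a bound on the entries is indispensable, and the choice $\theta=n$ of [8] calls for a number of binary digits at least of order $n\log n$. We know of no stronger result for the IECP.

In this paper, we show that the number of digits is $n^2$, up to a factor of order $\log^2 n$. For large $n$, we construct one matrix with entries in $[-4,4]$ that solves every instance with data in $[-1,1]$ up to a residual of $2^{-cn^2/\log^2n}$. Conversely, for most choices of $2n^2$ data, no matrix with entries bounded by $2^n$ attains the residual $2^{-6n^2}$.

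We then turn to the enumerative algorithm, with $p\le4^n$ and $5\le\theta\le2^n$. If its tolerances are at least $2^{-cn^2/\log^2n}$, then it accepts every instance, whichever stationary points its local solver returns. Moreover, the rejection of any instance takes $2^{cn^4/\log^3n}$ nodes, under any rule for branching on the components of the eigenvectors. This last bound holds for arbitrary covers by infeasible boxes, and for such covers its exponent is optimal up to the logarithmic factor. All these results are asymptotic, with large constants.

The construction lets the support of the eigenvector select one of exponentially many positions for a Jordan block of nearly linear size. Its main tool adapts the evaluation-interpolation method of Toom for multiplying integers [11], with a recursion of the same shape as that of Schönhage and Strassen [12]. The converse is a counting argument based on Warren's theorem [13,14]. That nearly optimal points inflate a branch-and-bound tree is known as the cluster effect [15], and exponential lower bounds for other problems are given in [16,17]. Our bound on the nodes applies to every unsolvable instance in the stated range, rather than to specially designed ones.

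Section 2 recalls the formulations and the algorithm. The matrix is constructed in Section 3, and the converse is proved in Section 4. Section 5 deals with the tolerances and the number of nodes, and Section 6 lists some open questions.

## 2 The Nonlinear Formulations and the Enumerative Method

We write $\mathbb N_n:=\{1,\dots,n\}$, $e$ for a vector of ones, $e_i$ for the unit vectors, and $\Delta:=\{x\in\mathbb R^n:x\ge0,\ \langle e,x\rangle=1\}$. Logarithms are in base 2. The letter $c$ denotes one sufficiently small positive absolute constant, and "large $n$" means larger than an absolute constant.

A real number $\lambda$ is a complementary eigenvalue of $A\in\mathbb R^{n\times n}$ if $w:=Ax-\lambda x\ge0$ and $\langle x,w\rangle=0$ for some $x\in\Delta$. The data of the IECP are $p>n$ distinct numbers $\lambda_k\in[-1,1]$, a range that can be reached by scaling. With

$$\psi^k:=w^k+\lambda_kx^k-Ax^k,$$

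the first formulation of [8] is

$$\mathrm{NLP}_1:\quad\text{Minimize } f_1:=\sum_{k=1}^p\big(\|\psi^k\|_2^2+\langle x^k,w^k\rangle\big)\quad\text{subject to } x^k\in\Delta,\ w^k\ge0,\ k\in\mathbb N_p .$$

The second formulation depends on a bound $\theta$, which we assume to be at least 5, and on a box $B=\prod_{j,k}[l_j^k,u_j^k]\subseteq[0,1]^{np}$. When $\max_k|\lambda_k|=1$, the general rule of [8] gives $\theta\ge n$, and the values tested there are $n$ and $3n$. Let $P(B)$ be the polyhedron of the points $(x,y,w,A)$ such that, for all $i,j,k$ and both signs,

$$\sum_{j=1}^n y_{ij}^k-\lambda_kx_i^k=w_i^k,\qquad x^k\in\Delta,\qquad w^k\ge0,\qquad|a_{ij}|\le\theta,\tag{1}$$

$$l_j^k(\theta\pm a_{ij})\le\theta x_j^k\pm y_{ij}^k\le u_j^k(\theta\pm a_{ij}),\tag{2}$$

$$w_j^k=0\quad\text{if } l_j^k>0.\tag{3}$$

Here (2) are the RLT constraints and (3) is a logical test of [8]. The second formulation is

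$$\mathrm{NLP}_2:\quad\text{Minimize } f_2:=\sum_{i,j,k}(y_{ij}^k-a_{ij}x_j^k)^2+\sum_k\langle x^k,w^k\rangle\quad\text{over } P(B).$$

The enumerative algorithm has three tolerances $\epsilon_0,\epsilon_1,\epsilon_2$. It starts from the root box $[0,1]^{np}$ and treats a node with box $B$ as follows.

1. If $P(B)=\emptyset$, the node is discarded. Otherwise, a stationary point of $\mathrm{NLP}_2$ is computed, together with
$$\xi_j^{1k}:=\sum_i|y_{ij}^k-a_{ij}x_j^k|,\qquad\xi_j^{2k}:=x_j^kw_j^k,\qquad Q_1:=\max_{j,k}\xi_j^{1k},\qquad Q_2:=\max_{j,k}\xi_j^{2k}.$$
2. If $f_2\le\epsilon_0$, or if $Q_1\le\epsilon_1$ and $Q_2\le\epsilon_2$, the algorithm *accepts*, that is, it reports $A$ as a solution.
3. Otherwise, it takes a pair $(j,k)$ maximizing $\xi_j^{1k}/\max\{Q_1,\epsilon_1\}+\xi_j^{2k}/\max\{Q_2,\epsilon_2\}$. It splits $[l_j^k,u_j^k]$ into two pieces, each having at least one tenth of the length.
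4. If $\sum_jl_j^k=1$ or $\sum_ju_j^k=1$ in a new box, the factor $\prod_j[l_j^k,u_j^k]$ is *collapsed* to its only point in $\Delta$.

When no open node is left, the algorithm *rejects*, that is, it reports that there is no solution. Our arguments depend neither on the order of the nodes nor on the points chosen in $P(B)$.

For $x\in B$, define the depth of its $k$th block by

$$\operatorname{dep}_k(x,B):=\max_{j\in\mathbb N_n}\min\{x_j^k-l_j^k,\ u_j^k-x_j^k\}.$$

**Lemma 2.1**

*(i) Every point of $P(B)$ satisfies $x\in B$, $w_i^k\le2\theta$, and $|y_{ij}^k-a_{ij}x_j^k|\le2\theta(u_j^k-l_j^k)$.*

*(ii) Let $x\in B\cap\Delta^p$ and $|a_{ij}|\le4$ for all $i,j$. Suppose that $w^k\ge0$, $\langle x^k,w^k\rangle=0$, and $\|\psi^k\|_\infty\le\operatorname{dep}_k(x,B)$ for every $k$. Then there is $y$ such that $(x,y,w,A)\in P(B)$ and $f_2=f_1$.*

*(iii) If $\epsilon_1,\epsilon_2\ge\epsilon>0$, then the algorithm only splits intervals of length at least $\epsilon/(4n\theta)$. In particular, it terminates.*

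*Proof:* (i) Adding the two versions of (2) gives $x\in B$. Their left-hand sides are non-negative, so $|y_{ij}^k|\le\theta x_j^k$, and (1) gives $w_i^k\le\theta+1$. The last estimate follows by rewriting (2) as

$$(\theta\pm a_{ij})(l_j^k-x_j^k)\le\pm(y_{ij}^k-a_{ij}x_j^k)\le(\theta\pm a_{ij})(u_j^k-x_j^k).\tag{4}$$

(ii) For each $k$, choose an index $j$ attaining the depth. Set $y_{ij}^k:=a_{ij}x_j^k+\psi_i^k$ for this $j$, and $y_{ij}^k:=a_{ij}x_j^k$ for the others. Then (1) holds and $f_2=f_1$. Condition (4) holds because $\theta\pm a_{ij}\ge1$, and (3) holds by complementarity.

(iii) At a split, $Q_1>\epsilon_1$ or $Q_2>\epsilon_2$, so the maximum in item 3 is at least 1. Hence the chosen pair has $\xi_j^{1k}\ge\epsilon/2$ or $\xi_j^{2k}\ge\epsilon/2$. By (i) and (3), both quantities are at most $2n\theta(u_j^k-l_j^k)$. Since each split multiplies a length by at most $0.9$, the tree has bounded depth. □

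## 3 A Universal Approximate Solution

### 3.1 Triangular Subset Sums

We wish to place an arbitrary number of $m$ binary digits on the whole diagonal of a triangular matrix of order $m$, by adding some members of a fixed list of rank-one matrices. Treating each diagonal entry separately takes about $m^2$ such matrices. The next result shows that far fewer suffice.

**Lemma 3.1** *For every integer $m>16$, there are $N=O(m\log m)$, a matrix $U\in\mathbb Q^{m\times N}$ with entries in $[-m^2,m^2]$, and a matrix $V\in\mathbb Q^{N\times m}$ with entries in $[-1,1]$, having the following property. For every $t\in2^{-m}\mathbb Z\cap[-1,1]$, there is $z\in\{0,1\}^N$ such that $U\operatorname{diag}(z)V-tI$ is strictly upper triangular.*

*Proof:* We first work over $\mathbb Q(\mathrm i)$. Let $\mathbb D_q:=\{t\in2^{-q}\mathbb Z[\mathrm i]:|t|\le1\}$. Call a pair $(U,V)$ of sizes $m\times N$ and $N\times m$ an *$(m,q,N)$-scheme* if:

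- the entries of $U$ and $V$ have moduli at most $(m/16)^2$ and $1$, respectively;
- for every $t\in\mathbb D_q$, some $z\in\{0,1\}^N$ makes $U\operatorname{diag}(z)V-tI$ strictly upper triangular.

Each $t\in\mathbb D_{336}$ is a subset sum of the 676 numbers $-1,2^0,2^{-1},\dots,2^{-336}$ and their multiples by $\mathrm i$. Repeating this list for each of 16 diagonal entries gives a $(16,336,676\cdot16)$-scheme.

*Claim.* Let $C\ge16$ be a power of two and suppose that $\ell:=q-3C\log C\ge3\log C$. Then an $(m,q,N)$-scheme $(U,V)$ yields a $(Cm,C\ell,2CN)$-scheme.

To prove this, put $a:=2^{-\ell}\le C^{-3}$ and $\omega:=\exp(\pi\mathrm i/C)$. For $0\le s<2C$, choose $\zeta_s\in C^{-3}\mathbb Z[\mathrm i]$ with $|\zeta_s-\omega^s|\le C^{-3}$. For $0\le j<2C$, both $|\zeta_s|^j$ and $|\zeta_s-a|^j$ are at most $(1+2C^{-3})^{2C}\le2$, and

$$|(\zeta_s-a)^j-\omega^{sj}|\le 2j\cdot2C^{-3}\le8C^{-2}.$$

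The Vandermonde matrix $Y:=[(\zeta_s-a)^j]_{s,j}$ is therefore within $16/C\le1$, in spectral norm, of the Fourier matrix $[\omega^{sj}]$. All singular values of the latter equal $\sqrt{2C}>2$. Hence $Y$ is invertible and the entries of $Y^{-1}$ have moduli at most 1. Define the column vectors

$$\alpha_s:=\big((\zeta_s-a)^j\big)_{0\le j<C},\qquad\beta_s:=\big((Y^{-1})_{js}\big)_{0\le j<C}.$$

Let $U'$ consist of the blocks $4C\,U\otimes\alpha_s$ placed side by side, and let $V'$ consist of the blocks $V\otimes\beta_s^T$ placed one below the other. The entries of $V'$ have moduli at most 1, and those of $U'$ at most $8C(m/16)^2\le(Cm/16)^2$.

Now let $t\in\mathbb D_{C\ell}$. Expanding its real and imaginary parts in base $2^\ell$, we can write $t=F(a)$, where $F$ is a polynomial of degree less than $C$ whose coefficients lie in $2^{-\ell}\mathbb Z[\mathrm i]$ and have moduli at most $\sqrt2$. The numbers $t_s:=F(\zeta_s)/(4C)$ satisfy

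$$|t_s|\le1,\qquad t_s\in2^{-\ell}C^{-3C}\mathbb Z[\mathrm i]=2^{-q}\mathbb Z[\mathrm i].$$

So there are binary vectors $z^s$ with $U\operatorname{diag}(z^s)V=t_sI+R_s$, where $R_s$ is strictly upper triangular. Their concatenation $z$ gives

$$U'\operatorname{diag}(z)V'=I\otimes T+4C\sum_sR_s\otimes\alpha_s\beta_s^T,\qquad T:=\sum_sF(\zeta_s)\alpha_s\beta_s^T.\tag{5}$$

The polynomial $X^iF(a+X)$ has degree less than $2C$ for $0\le i<C$. By interpolation at the points $\zeta_s-a$, its coefficient of $X^j$ is $T_{ij}$. Thus $T$ is upper triangular with all diagonal entries equal to $F(a)=t$. Each $R_s\otimes\alpha_s\beta_s^T$ in (5) is strictly upper triangular, and the claim follows.

We iterate the claim with

$$m_j:=2^{2^j+2j},\qquad C_j:=\frac{m_{j+1}}{m_j}=2^{2^j+2},\qquad q_1:=336,\qquad q_{j+1}:=C_j(q_j-3C_j\log C_j).$$

Here $m_1=16$, $q_1/m_1=21$, and

$$\frac{q_{j+1}}{m_{j+1}}=\frac{q_j}{m_j}-12\,(2^{-j}+2\cdot4^{-j}).$$

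The subtracted terms add up to 20 over $j\ge1$. Consequently, $q_j-3C_j\log C_j\ge m_j\ge3\log C_j$ for all $j$. Every step is thus legitimate, and we obtain $(m_j,q_j,676\cdot2^{j-1}m_j)$-schemes.

Given $m>16$, take $j$ with $m_j<m\le m_{j+1}$. Apply the claim to the $j$th scheme with the least power of two $C\ge16$ such that $Cm_j\ge m$. Then $C\le C_j$ and $Cm_j\le16m$. The new scheme has order and precision at least $m$, and its first matrix has entries of moduli at most $m^2$. Since $2^j\le\log m$, it has $N\le676\cdot16\,m\log m$.

Finally, replace each complex entry by its real $2\times2$ representation and duplicate each component of $z$. For real $t$, the product is still $tI$ plus a strictly upper triangular matrix. It remains to keep the first $m$ rows of $U$ and the first $m$ columns of $V$. □

### 3.2 From Subset Sums to Complementarity

We now let the support of a complementary eigenvector play the role of $z$. The entries are kept bounded by spreading their size over $O(\log m)$ layers. Signs are removed by the usual device of writing a variable as the difference of two non-negative ones.

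**Lemma 3.2** *For every integer $m>16$, there are a rational matrix $G$ of order $\nu=O(m\log m)$ with entries in $[-4,4]$, and vectors $b,b'\in\mathbb R^\nu$, each a difference of two unit vectors, having the following property. Let $h:=2^{-m}$ and $\kappa\in[-1,1]$. There is a function $\varphi$, holomorphic near the disc $|\lambda-\kappa|\le2h$ and bounded on it by $2^{-m^2}$, such that every $\lambda\in[-1,1]$ in this disc admits $x,w\ge0$ with*

$$Gx-\lambda x-w=\varphi(\lambda)\,b,\qquad\langle x,w\rangle=0,\qquad\langle b',x\rangle=1.\tag{6}$$

*Moreover, $x$ has at least two nonzero components, and all its nonzero components lie in $[1/6,5/2]$.*

*Proof:* *The matrix.* Take $U,V,N$ from Lemma 3.1. Put $K:=2Nm^4$, and let $S$ be the matrix of order $m$ with ones on the superdiagonal and zeros elsewhere. Define

$$\tilde U:=[\,U/K\ \ \ I\,],\qquad\tilde V:=\begin{bmatrix}V\\ S\end{bmatrix}.$$

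Choose a positive integer $L=O(\log m)$ such that $\tau(\mu):=2\mu^2(\mu/4)^L$ satisfies

$$|\tau(\mu)|\le1/K,\qquad|\tau'(\mu)|\le1/4\qquad\text{for all complex } \mu \text{ with } |\mu|\le7/2.\tag{7}$$

On vectors $v=(v^0,\dots,v^L,\sigma)\in(\mathbb R^m)^{L+1}\times\mathbb R^{N+m}$, define

$$Hv:=\big(4v^1,\dots,4v^L,\ \tilde U\sigma,\ \tfrac12\tilde Vv^0\big).$$

The matrix $H$ has zero diagonal and entries in $[-4,4]$. For $x=(x^+,x^-)$, write $v:=x^+-x^-$, let $v_1$ be the first component of $v$, and define

$$(Gx)^\pm:=-2x^\pm+2v_1e\pm\tfrac12Hv.\tag{8}$$

The off-diagonal entries of $G$ lie in $[-4,4]$, and its diagonal entries lie in $\{0,-2,-4\}$. Its order is $\nu=2((L+2)m+N)=O(m\log m)$.

*A Jordan chain.* Given $\kappa$, let $t\in[0,1]$ be a multiple of $h$ nearest to $K\tau(\kappa+2)$. Take the corresponding $z$ from Lemma 3.1 and put $Z:=\operatorname{diag}(z,1,\dots,1)$, of order $N+m$. Then

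$$\tilde UZ\tilde V=(t/K)I+W,$$

where $W$ is strictly upper triangular and the entries of $W-S$ are at most $1/(2m^2)$ in absolute value. The product $\gamma$ of the superdiagonal entries of $W$ is at least $1-1/(2m)\ge0.9$, and $W^{m-1}e_m=\gamma e_1$. Also, $\|W^j\|_1\le(1+1/(2m))^m\le1.65$ for $0\le j\le m$.

For complex $\delta$ with $|\delta|\le h$, the vector

$$\hat g(\delta):=\gamma^{-1}\sum_{j=0}^{m-1}\delta^jW^{m-1-j}e_m$$

therefore satisfies

$$(W-\delta I)\hat g=-\gamma^{-1}\delta^me_m,\qquad\|\hat g-e_1\|_1\le\frac{2h}{1-h}\le\frac14.\tag{9}$$

Hence $g:=\hat g/\hat g_1$ has $g_1=1=\|g\|_\infty$ and $\|g\|_1\le2$.

For $|\lambda-\kappa|\le2h$, put $\mu:=\lambda+2$ and $\delta:=\tau(\mu)-t/K$. Then $1/2\le|\mu|\le7/2$, and (7) gives $|\delta|\le h/2+h/(2K)\le h$. The function

$$\varphi(\lambda):=-\frac{\delta^m}{4\mu\gamma\,\hat g_1(\delta)}$$

is holomorphic near the disc. Its denominator has modulus at least 1 there, so $|\varphi|\le h^m=2^{-m^2}$.

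*The vectors.* Suppose in addition that $\lambda\in[-1,1]$, so that $\mu\in[1,3]$. Set

$$v^j:=(\mu/4)^jg\quad(0\le j\le L),\qquad\sigma:=Z\tilde Vg/(2\mu).$$

Then $v_1=1=\|v\|_\infty$. Let $J$ consist of all indices of $v$ except those components of $\sigma$ at which $z$ vanishes. For $i\notin J$, we have $v_i=0$ and $|(Hv)_i|\le1$. For $i\in J$, we have $(Hv-\mu v)_i=0$ outside the block of $v^L$. In that block, (9) gives

$$\tilde U\sigma-\mu v^L=\frac1{2\mu}(W-\delta I)g=2\varphi(\lambda)e_m.$$

Define

$$x_i^\pm:=\frac2\mu\pm\frac{v_i}2,\quad w_i^\pm:=0\quad(i\in J),\qquad\qquad x_i^\pm:=0,\quad w_i^\pm:=2\pm\frac{(Hv)_i}2\quad(i\notin J).$$

These vectors are non-negative and complementary. Furthermore, $x^+-x^-=v$, and $x_i^\pm\in[1/6,5/2]$ for $i\in J$. By (8), $(Gx-\lambda x-w)_i^\pm$ equals $\pm\frac12(Hv-\mu v)_i$ for $i\in J$, and equals zero otherwise. This is (6) with $b':=e_1^+-e_1^-$ and $b:=e_{i_*}^+-e_{i_*}^-$, where $i_*$ is the last index of $v^L$. □

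### 3.3 The Universal Matrix

From now on, we take

$$m:=\lfloor c_1n/\log n\rfloor,\tag{10}$$

where the absolute constant $c_1\in(0,1)$ is so small that $\nu\le n/4$ for large $n$.

**Theorem 3.1** *For every large $n$, there is a rational matrix $A_n$ of order $n$ with entries in $[-4,4]$ such that:*

*(i) $A_n$ has no complementary eigenvalue greater than $-4$.*

*(ii) For every $\lambda\in[-1,1]$, there are $x\in\Delta$ and $w\ge0$ with $\langle x,w\rangle=0$ and*

$$\|A_nx-\lambda x-w\|_2\le2^{-cn^2/\log^2n}.$$

*(iii) For every $p$, all data in $[-1,1]$ and every $\theta\ge5$, both $\mathrm{NLP}_1$ and the root problem $\mathrm{NLP}_2$ have a feasible point with $A=A_n$ and value at most $p\,2^{-2cn^2/\log^2n}$.*

*Proof:* Let $A_n$ have $G$ in its upper left corner, the last row $(-2^{-m^2},\dots,-2^{-m^2},-4)$, and zeros elsewhere. For $x\in\Delta$ and $\lambda>-4$, the last component of $A_nx-\lambda x$ is negative. This proves (i).

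For (ii), apply Lemma 3.2 with $\kappa=\lambda$. Complete $x$ and $w$ by zeros and divide them by $\langle e,x\rangle\ge\langle b',x\rangle=1$. The residual has at most three nonzero components, each at most $2^{-m^2}$ in absolute value. Now (ii) follows from (10).

The normalized vector $x$ has two components not smaller than $1/(15n)$. So its depth in $[0,1]^n$ is at least $1/(15n)\ge2^{-m^2}$, and (iii) follows from (ii) and Lemma 2.1(ii). □

## 4 A Lower Bound for the Residual

We next show that the exponent in Theorem 3.1 cannot exceed the order $n^2$. This remains true if the matrix may depend on the data and have exponentially large entries.

Call $(x,w,A)$ an *$\varepsilon$-solution* if, for all $i$ and $k$,

$$x^k\in\Delta,\qquad w^k\ge0,\qquad\|\psi^k\|_\infty\le\varepsilon,\qquad\min\{x_i^k,w_i^k\}\le\varepsilon.$$

Call the data *robustly unsolvable* if there is no $2^{-6n^2}$-solution with all $|a_{ij}|\le2^n$. For such data, $f_1>2^{-12n^2}$ at every feasible point of $\mathrm{NLP}_1$ whose matrix obeys this bound.

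We use the following form of Warren's theorem [13,14]. If $M\ge v$, then $M$ real polynomials of degree at most $d$ in $v$ variables realize at most $(22dM/v)^v$ sign vectors in $\{-1,0,1\}^M$.

**Theorem 4.1** *Let $n$ be large and $p\ge2n^2$. Data drawn independently and uniformly from $[-1,1]$ are robustly unsolvable with probability at least $1-2^{-n^2}$.*

*Proof:* It suffices to treat $p=2n^2$. Put $\varepsilon:=2^{-6n^2}$, $\Gamma:=(n+1)2^n$, and $Q:=16^n$.

Consider an $\varepsilon$-solution with all $|a_{ij}|\le2^n$. Fix $k$ and let $J:=\{i:x_i^k>\varepsilon\}$. Then $\|x_J^k\|_2\ge1/n$. Since $w_i^k\le\varepsilon$ for $i\in J$, each component of $(A_{JJ}-\lambda_kI)x_J^k$ is at most $2\varepsilon+(n-1)2^n\varepsilon\le\Gamma\varepsilon$ in absolute value. So the least singular value of $A_{JJ}-\lambda_kI$ is at most $n^2\Gamma\varepsilon$, while the others are at most $\Gamma$. Therefore $\lambda=\lambda_k$ satisfies

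$$|\det(A_{JJ}-\lambda I)|\le n^2\varepsilon\,\Gamma^{|J|}\quad\text{for some nonempty } J\subseteq\mathbb N_n.\tag{11}$$

For any real matrix $A$, condition (11) implies that the distance from $\lambda$ to some complex eigenvalue of $A_{JJ}$ is at most

$$\Gamma(n^2\varepsilon)^{1/n}=(n+1)\,n^{2/n}\,2^{-5n}<1/Q.$$

Write $\lambda_k=g_k+s_k$, where $g_k$ is uniform on the grid $\{-1+2j/Q:0\le j<Q\}$, $s_k$ is uniform on $[0,2/Q)$, and all these variables are independent. Condition on the $s_k$. Let $E_k(A)$ be the set of grid points $g$ for which $\lambda=g+s_k$ satisfies (11). Each eigenvalue of a principal submatrix accounts for at most one such point, so $|E_k(A)|\le n2^n$.

After squaring (11), we see that the tuple $(E_1(A),\dots,E_p(A))$ is determined by the signs of $pQ(2^n-1)$ polynomials of degree at most $2n$ in the $n^2$ entries of $A$. Hence there are at most $(88nQ2^n)^{n^2}$ such tuples. An $\varepsilon$-solution with matrix $A$ requires $g_k\in E_k(A)$ for all $k$. The probability that one exists is therefore at most

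$$(88nQ2^n)^{n^2}\left(\frac{n2^n}{Q}\right)^{2n^2}=\left(88n^32^{-n}\right)^{n^2}\le2^{-n^2}.\qquad\square$$

## 5 Limits of the Enumerative Method

Throughout this section, we assume that

$$n\text{ is large},\qquad n<p\le4^n,\qquad5\le\theta\le2^n,\qquad\lambda_k\in[-1,1]\ \ (k\in\mathbb N_p).\tag{12}$$

The restriction on $p$ excludes no solvable instance, since every complementary eigenvalue is an ordinary eigenvalue of a principal submatrix.

### 5.1 The Tolerances

Theorem 3.1 provides a misleading point at the root node, but a local solver might never find it. The next result shows that no choice of the local solver avoids acceptance.

**Theorem 5.1** *Assume (12).*

*(i) If the three tolerances are at least $2^{-cn^2/\log^2n}$, then the enumerative algorithm accepts, whatever the data are.*

*(ii) If the three tolerances lie in $(0,2^{-13n^2}]$ and the data are robustly unsolvable, then the algorithm rejects.*

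*Proof:* By Lemma 2.1(iii), the algorithm terminates in both cases.

(i) For $c$ small enough, the tolerances are at least $\epsilon:=2^{-m^2/2}$. Suppose that the algorithm rejects. It has then generated a finite tree whose leaves all have $P(B)=\emptyset$.

For each $k$, take the vectors of Lemma 3.2 for $\kappa=\lambda=\lambda_k$, and scale them into $\bar x^k,\bar w^k$ with $\langle e,\bar x^k\rangle=1$. Let $\alpha_1,\dots,\alpha_p$ be independent and uniform on $[0,1]$, and define

$$A:=\operatorname{diag}(G,G,0),\qquad x^k:=\big(\alpha_k\bar x^k,(1-\alpha_k)\bar x^k,0\big),\qquad w^k:=\big(\alpha_k\bar w^k,(1-\alpha_k)\bar w^k,0\big).$$

Then $x^k\in\Delta$, $\langle x^k,w^k\rangle=0$, and $\|\psi^k\|_\infty\le2^{-m^2}$.

Send $x$ down the tree, choosing at each split the piece that contains it, and the lower piece in case of a tie. A node with a collapse can be reached only if some $x^k$ takes one particular value. Almost surely, then, $x$ meets no collapse and reaches a leaf $B\ni x$. By Lemma 2.1(iii), all sides of $B$ have length at least $\rho:=\epsilon/(40n\theta)$. By Lemma 2.1(ii),

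$$\operatorname{dep}_k(x,B)<2^{-m^2}\quad\text{for some } k.\tag{13}$$

We now bound the probability of (13). Fix $k$ and all $\alpha_{k'}$ with $k'\ne k$, and consider the leaves reached without a collapse as $\alpha_k$ varies. The paths to any two of them separate at a split of a component of $x^k$. Hence their $k$th factors have disjoint interiors in $\mathbb R^n$.

The segment described by $x^k$ is covered by at most $2/\rho$ cubes of side $\rho$. A factor that meets one of these cubes contains a cube of side $\rho$ inside the concentric cube of side $3\rho$. Comparing volumes, we find that at most $2\cdot3^n/\rho$ leaves occur.

Choose $j$ with $\bar x_j^k\ge1/n$. For a given leaf, the inequality in (13) requires $\alpha_k\bar x_j^k$ to be within $2^{-m^2}$ of $l_j^k$ or $u_j^k$. This has probability at most $4n2^{-m^2}$. Summing over the leaves and over $k$, we obtain

$$1\le p\cdot\frac{2\cdot3^n}{\rho}\cdot4n2^{-m^2}\le320\,n^2\,24^n\,2^{-m^2/2}.$$

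By (10), this is false for large $n$.

(ii) By (1), $\psi_i^k=\sum_j(y_{ij}^k-a_{ij}x_j^k)$. With $\epsilon:=2^{-13n^2}$, an accepted point would satisfy $|\psi_i^k|\le\max\{\sqrt{n\epsilon},n\epsilon\}$ and $\min\{x_i^k,w_i^k\}\le\sqrt\epsilon$. It would thus be a $2^{-6n^2}$-solution with entries bounded by $2^n$, which does not exist. □

For uniformly distributed data with $2n^2\le p\le4^n$, Theorems 4.1 and 5.1 give the following with probability at least $1-2^{-n^2}$. The answer of the algorithm is wrong with tolerances of up to $cn^2/\log^2n$ binary digits, and it is right with $13n^2$ digits.

### 5.2 The Number of Nodes

A *refutation* is a finite family of boxes that covers $\Delta^p$ and has $P(B)=\emptyset$ for each member $B$. The leaves of a rejecting run form a refutation, whatever the tolerances and whatever the rule for splitting the intervals of the variables $x_j^k$.

**Theorem 5.2** *Assume (12).*

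*(i) Every refutation has at least $2^{cn^4/\log^3n}$ boxes. In particular, the enumerative algorithm cannot reject any instance with fewer nodes.*

*(ii) Robustly unsolvable data have a refutation with at most $2^{8n^4}$ boxes.*

*Proof:* (i) We construct a random point of $\Delta^p$ that is very unlikely to lie in any given box with $P(B)=\emptyset$. Put

$$s:=\lfloor m/8\rfloor,\qquad r:=\lfloor n/8\rfloor,\qquad\eta:=2^{-m^2/2},\qquad h:=2^{-m},\qquad\mu:=\lambda+2,\qquad\mu_k:=\lambda_k+2.$$

*Step 1. A smooth family of approximate eigenvectors.* The polynomial

$$\chi(t):=\sum_{i=s+1}^{2s+1}\binom{2s+1}{i}t^i(1-t)^{2s+1-i}$$

is non-negative on $[0,1]$, has a zero of order $s+1$ at the origin, and satisfies $\chi(t)+\chi(1-t)=1$. For complex $t$ within distance 1 of $[0,1]$, we have $|\chi(t)|\le(|t|+|1-t|)^{2s+1}\le3^{2s+1}$.

Let $\kappa_j:=-1+jh$ for $0\le j\le2/h$. Define $\chi_j(\lambda):=\chi(1-|\lambda-\kappa_j|/h)$ if $|\lambda-\kappa_j|\le h$, and $\chi_j(\lambda):=0$ otherwise. These functions form a partition of unity of class $C^s$ on $[-1,1]$. At each point, at most one of even index and at most one of odd index are nonzero.

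Let $\varphi_j$, $x_{(j)}(\lambda)$, $w_{(j)}(\lambda)$ be given by Lemma 3.2 for $\kappa=\kappa_j$. For $a\in\{0,1\}$, define

$$(\hat x^a,\hat w^a,\Phi_a):=\sum_{j\equiv a\ (\mathrm{mod}\ 2)}\chi_j\cdot(x_{(j)},w_{(j)},\varphi_j).$$

For every $\lambda\in[-1,1]$, the vectors $\hat x^a,\hat w^a$ are non-negative and complementary, and

$$G\hat x^a-\lambda\hat x^a-\hat w^a=\Phi_a(\lambda)\,b,\qquad\langle b',\hat x^0+\hat x^1\rangle=1.$$

The real functions $\Psi_a:=\mu^s\Phi_a$ are of class $C^s$. On each interval $[\kappa_j,\kappa_{j+1}]$, each of them coincides with a function that is holomorphic within distance $h$ of the interval and is bounded there by $4^s3^{2s+1}2^{-m^2}$. Cauchy's estimate gives

$$|\Psi_a^{(i)}(\lambda)|/i!\le3\cdot36^s\,2^{ms-m^2}\le\eta\qquad(0\le i\le s).$$

By the mean value theorem, all divided differences of $\Psi_0$ and $\Psi_1$ of order at most $s$ on $[-1,1]$ are bounded by $\eta$ in absolute value.

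*Step 2. The random point.* Let $R\in[-1,1]^{r\times s}$ have independent uniform entries. Since $2\nu+s+2r\le n$, we can split a vector of $\mathbb R^n$ into $\hat x^0,\hat x^1\in\mathbb R^\nu$, $q\in\mathbb R^s$, $v^+,v^-\in\mathbb R^r$, and a remainder. Writing $q_0:=\langle b',\hat x^0+\hat x^1\rangle$, let $A(R)$ map this vector to

$$\Big(G\hat x^0,\ \ G\hat x^1,\ \ (q_{j-1}-2q_j)_{j\in\mathbb N_s},\ \ q_0e+\tfrac1sRq-2v^+,\ \ q_0e-\tfrac1sRq-2v^-,\ \ 0\Big).$$

The entries of $A(R)$ lie in $[-4,4]$. Let $x(\lambda)$ consist of the vectors $\hat x^0,\hat x^1$ of Step 1, of

$$q_j:=\mu^{-j},\qquad v^\pm:=\mu^{-1}\big(e\pm\tfrac1sRq\big)\ge0,$$

and of a zero remainder. Let $w(\lambda):=(\hat w^0,\hat w^1,0)$. These two vectors are complementary, and

$$A(R)x(\lambda)-\lambda x(\lambda)-w(\lambda)=(\Phi_0(\lambda)b,\ \Phi_1(\lambda)b,\ 0).$$

The sum $Z_k:=\langle e,x(\lambda_k)\rangle>0$ does not depend on $R$. Our random point is

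$$X(R):=\big(x(\lambda_k)/Z_k\big)_{k\in\mathbb N_p}\in\Delta^p.$$

*Step 3. Many blocks have small depth.* Fix a box $B$ with $P(B)=\emptyset$, and suppose that $X(R)\in B$. Put $d_k:=Z_k\operatorname{dep}_k(X(R),B)$.

Let $\Pi_0,\Pi_1$ be polynomials in $\mu$ of degree less than $s$ with coefficients in $[-1,1]$. Then $\mu^{-s}\Pi_a(\mu)$ is a linear form in $q_1,\dots,q_s$ with the same coefficients. Subtract $b$ times this form from the block $G\hat x^a$ in the definition of $A(R)$. Only zero entries of the matrix change, so all entries remain in $[-4,4]$. The residual in that block becomes $\mu^{-s}(\Psi_a-\Pi_a)b$. Since $\mu\ge1$ and $P(B)=\emptyset$, Lemma 2.1(ii) provides an index $k$ with

$$d_k<\max_{a\in\{0,1\}}|\Psi_a(\lambda_k)-\Pi_a(\mu_k)|.\tag{14}$$

We choose indices $k_1,\dots,k_s$ successively, in the manner of Leja interpolation [18]. To choose $k_j$, let $\Pi_a$ be the polynomial of least degree that interpolates $\Psi_a$ at the data with indices $k_1,\dots,k_{j-1}$, with $\Pi_a=0$ for $j=1$. By Newton's formula and Step 1, its coefficients are at most $4^s\eta\le1$ in absolute value. Let $k_j$ satisfy (14). It differs from the previous indices because the inequality is strict. The formula for the interpolation error yields

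$$d_{k_j}<\eta D_j,\qquad D_j:=\prod_{i<j}|\mu_{k_j}-\mu_{k_i}|\qquad(j\in\mathbb N_s).\tag{15}$$

*Step 4. The probability of a box.* Fix $B$ and distinct indices $k_1,\dots,k_s$. If $X(R)\in B$ and (15) holds, then for all $i\in\mathbb N_r$ and $j\in\mathbb N_s$, the number $v_i^+(\lambda_{k_j})$ lies within $\eta D_j$ of one of two numbers. These are the endpoints of the corresponding side of $B$ multiplied by $Z_{k_j}$, so they do not depend on $R$.

The vector $(v_i^+(\lambda_{k_j}))_{j\in\mathbb N_s}$ is an affine function of the $i$th row of $R$, with linear part $[s^{-1}\mu_{k_j}^{-l-1}]_{j,l\in\mathbb N_s}$. By Vandermonde's formula, the determinant of this matrix has absolute value

$$s^{-s}\prod_{j=1}^s\mu_{k_j}^{-s-1}D_j\ \ge\ (s3^{s+1})^{-s}\prod_{j=1}^sD_j.$$

The vector is confined to a set of volume at most $\prod_j4\eta D_j$, and the row is uniform on a cube of volume $2^s$. The factors $D_j$ cancel, so the spacing of the data plays no role. The event for one row has probability at most

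$$(2s3^{s+1}\eta)^s\le2^{-m^2s/4}.$$

The $r$ rows are independent, and there are at most $p^s\le2^{2ns}$ sequences of indices. Hence

$$\Pr\{X(R)\in B\}\le2^{2ns-m^2sr/4}\le2^{-m^2sr/8}.$$

A refutation must therefore have at least $2^{m^2sr/8}$ boxes, and (i) follows from (10).

(ii) Put $\varepsilon:=2^{-6n^2}$ and $\delta:=2^{-7n^2}$, and fix $x\in\Delta^p$. Let $C_{ik}$ be the convex set of the vectors $a\in[-\theta,\theta]^n$ such that

$$\langle a,x^k\rangle-\lambda_kx_i^k\ge-\varepsilon,\qquad\text{and}\qquad\langle a,x^k\rangle-\lambda_kx_i^k\le\varepsilon\ \text{ if } x_i^k>\varepsilon.$$

Suppose that $\bigcap_kC_{ik}\ne\emptyset$ for every $i$, and take the $i$th row of $A$ in this intersection. Let $w_i^k:=0$ if $x_i^k>\varepsilon$, and $w_i^k:=\max\{0,(Ax^k-\lambda_kx^k)_i\}$ otherwise. This gives an $\varepsilon$-solution, contrary to the hypothesis. By Helly's theorem, there are thus a row index $i$ and a set $I\subseteq\mathbb N_p$ of $n+1$ indices with $\bigcap_{k\in I}C_{ik}=\emptyset$.

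Define a box $B\ni x$ as follows. For $k\in I$, its $k$th factor is a cube of the grid $\delta\mathbb Z^n$ in $[0,1]^n$ that contains $x^k$. The other factors are $[0,1]^n$. If $(x',y,w,A)\in P(B)$, then (1) and Lemma 2.1(i) give

$$|(Ax^k-\lambda_kx^k)_i-w_i^k|\le(3n\theta+1)\delta\le\varepsilon\qquad(k\in I).$$

Here $w_i^k\ge0$, and $w_i^k=0$ by (3) whenever $x_i^k>\varepsilon>\delta$. So the $i$th row of $A$ belongs to $\bigcap_{k\in I}C_{ik}$, which is impossible. Hence $P(B)=\emptyset$.

As $x$ varies, these boxes cover $\Delta^p$. Their number is at most $p^{n+1}\delta^{-n(n+1)}\le2^{8n^4}$. □

**Remark 5.1** Part (ii) concerns covers. We do not claim that the branching rule of [8], or any other, produces a tree of that size.

**Remark 5.2** The bound in part (i) is a limitation of the method rather than of the problem. A system of $M$ polynomial conditions of degree at most $d$ in $v$ real variables can be decided in $(Md)^{O(v)}$ arithmetic operations [19]. For $p=O(n^2)$, the IECP with bounded entries is a quadratic system with $O(n^3)$ variables and conditions. It can therefore be decided exactly in $2^{O(n^3\log n)}$ operations. This is asymptotically less than the number of nodes needed to reject even the most favorable unsolvable instance satisfying (12).

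## 6 Conclusions

We have shown that, in large order, a single matrix with bounded entries solves all instances of the IECP with data in $[-1,1]$ to almost $n^2$ binary digits, without having any complementary eigenvalue in that interval. For most data with $p\ge2n^2$, an accuracy of order $n^2$ digits excludes all such false solutions with entries bounded by $2^n$. Under (12), the enumerative algorithm needs almost this accuracy to reject anything at all, and each rejection costs at least $2^{cn^4/\log^3n}$ nodes. Better local solvers and better rules for branching on the eigenvector components cannot remove either limitation.

Some questions remain open. The logarithmic factors in our exponents may be artifacts of the construction, and a version of Lemma 3.1 with $N=O(m)$ would be the main step towards removing them. Our matrices are nonsymmetric and have entries of both signs, so the results do not cover the symmetric and non-negative variants considered in [8]. Finally, the best uniform residual for small orders, including the order four of the experiment that motivated this work, is not determined here.
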